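# Sum Capacity and User Capacity Scaling for the Common Mobile Stations of Open-Loop Network MIMO Systems under a Total Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the open-loop network MIMO system of Yu, Zhang and Lau, $K$ base stations (BSs) jointly serve a set of *common* mobile stations (MSs), each having nearly the same path gain to every BS. These MSs share one codeword, so their total throughput at a fixed total power is bounded in $K$. We ask whether the channel itself imposes this limit. We assume Rayleigh fading known only at the receivers, $N_r$ antennas per MS and a fixed total SNR $\rho$, and we maximize over path gains in $[e^{-\xi},e^{\xi}]$. For every $\xi>0$ the sum capacity turns out to be unbounded. If the fading is independent across symbols and the number $M$ of MSs satisfies $M/\log K\to\infty$ and $M\log M=o(\log^2K)$, it equals $(N_rc(\rho)+o(1))\log K$. The constant $c(\rho)$ is explicit and increases to $\sinh^2\xi$. It is attained under random two-level shadowing by BS selection and energy detection. For the same fading we find a sharp threshold $R_0>0$: the number of MSs that can each be served at a fixed rate $R>0$ is $\Theta(\log K)$ if $R\le R_0$, and is bounded if $R>R_0$. The lower bounds and the $\Theta(\log K)$ law for $R\le R_0$ hold for every fixed fading block length.

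## I. Introduction

Network MIMO lets several BSs serve cell-edge users together. Separating those users in space normally requires instantaneous channel state information (CSI) at the BSs, which fast-moving users cannot supply. Yu, Zhang and Lau [1] therefore proposed an open-loop scheme that uses path gains only. An MS is called common if its path gains to all the BSs lie within $\xi^c$ dB of their mean. All common MSs decode the same space-time codeword, so they divide the throughput of a single link.

Earlier work suggests that little is lost in this way. Under isotropic fading, extra transmit antennas give no multiplexing gain [2]. Lapidoth, Shamai and Wigger [3] conjectured the same for any CSI of finite precision. Davoodi and Jafar [4] proved this at high SNR, for a fixed number of single-antenna users and fading with bounded densities. Statistical precoding [5] does separate users, but it relies on nearly orthogonal covariance eigenspaces, whereas the covariance of a common MS is well conditioned. None of these results says how many common MSs a large network can serve at a fixed SNR. Two difficulties arise.

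- **Nearly identical statistics.** The total rate of linear precoding, superposition and rate splitting is bounded in $K$ (Remark 2). Any growth must come from nonlinear joint encoding.
- **No ordering of the receivers.** Different MSs are stronger toward different BSs, so the usual argument for degraded channels does not apply. A converse must also cover arbitrary codes and receivers that know the fading.

In this paper we show that, for any $\xi^c>0$ and suitable path gains, the total throughput of the common MSs can grow as $\log K$ at a fixed total power. The BSs cannot predict the signal that an MS receives, but they know its variance, which is a linear function of the transmit powers. By choosing which BSs are active, they can modulate many of these variances at once.

For symbol-by-symbol fading and $M$ MSs with $M/\log K\to\infty$ and $M\log M=o(\log^2K)$, we prove that this attains the optimal leading constant. For the same fading we find the exact rate above which only boundedly many MSs can be served. The converse replaces all the MSs by one fictitious receiver, which observes a geometrically distributed number of BS indices drawn in proportion to their powers.

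Several ingredients have precedents. Energy modulation was studied for the noncoherent uplink in [6], and signalling by antenna index in [7]. Our encoder uses independent auxiliary codebooks, a special case of [8]. The set of variances it can reach is a random polytope of the kind studied in [9]. In the converse, sampling from a convex combination goes back to Maurey [10], and the $\chi^2$ test for the less noisy order is due to Makur and Polyanskiy [11]. Our treatment of receiver CSI is related to Reeves's conditional central limit theorems [12] and to Montanari's side-information argument [13]. To our knowledge, the scaling laws and the sampling comparison (Lemma 4) are new.

### A. Notations

Logarithms are natural, $\|\cdot\|$ is the Frobenius norm, and $(\cdot)^H$ is the conjugate transpose. We write $H(\cdot)$ for entropy and $D(\cdot\|\cdot)$ for relative entropy. The parameters $\rho,\xi,N_t,N_r,T$ below are fixed. Constants in $O(\cdot)$ may depend on them, but not on $K$, $M$ or the path gains.

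## II. System Model

There are $K$ BSs with $N_t$ antennas each and $M$ MSs with $N_r$ antennas each. In fading block $t$, of length $T$, MS $m$ receives

$$\mathbf Y_m(t)=\sum_{k=1}^K\sqrt{a_{mk}}\,\mathbf H_{mk}(t)\mathbf X_k(t)+\mathbf Z_m(t)=\mathbf H_m(t)\mathbf A_m^{1/2}\mathbf X(t)+\mathbf Z_m(t).\tag{1}$$

Here $\mathbf X_k(t)\in\mathbb C^{N_t\times T}$ is sent by BS $k$, $\mathbf X(t)$ stacks these matrices, and $\mathbf A_m=\mathrm{diag}(a_{m1},\dots,a_{mK})\otimes\mathbf I_{N_t}$. All fading and noise entries are independent $\mathcal{CN}(0,1)$. A symbol without the index $t$ denotes the whole sequence of $n$ blocks.

The path gains $a_{mk}$ are fixed and known everywhere. MS $m$ knows $\mathbf H_m$, and the BSs know no fading coefficient. MS $m$ wants a message $W_m$ of rate $R_m$ nats per symbol. The messages are independent and uniform, and every BS knows them, as for the common MSs of [1]. The input $\mathbf X$ is any function of the messages that meets the total power constraint

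$$\mathbb E\|\mathbf X\|^2\le nT\rho,\qquad \rho>0.\tag{2}$$

Achievable rate tuples are defined by vanishing error probability, followed by closure.

## III. Problem Formulation

We first specify the path gains, then describe the transmission scheme, and finally define the two capacities.

### A. The Common MS Set

**Definition 1 (Admissible Path Gains).** Fix $\xi>0$ and put $\alpha=e^{-\xi}$, $\beta=e^{\xi}$. A path gain matrix is *admissible* if $\alpha\le a_{mk}\le\beta$ for all $m,k$.

**Remark 1.** The threshold of [1] corresponds to $\xi=\xi^c(\log 10)/10$. A common MS whose mean gain is at most 0 dB is a noisier version of an admissible MS, so our upper bounds apply to it. Conversely, take an admissible matrix and add $K$ silent BSs with the reciprocal gains. Every MS then has mean gain 0 dB and is common in the sense of [1], while $\log K$ changes by only $\log2$. Our lower bounds devote the channel to the common MSs, with no private traffic.

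**Remark 2.** By the Gaussian maximum entropy bound, one MS can decode a total rate of at most

$$N_r\log(1+\beta\rho).\tag{3}$$

This bounds the total common throughput of the scheme in [1]. It also bounds the sum capacity when $\xi=0$, since all the MSs are then statistically identical.

More generally, suppose that $\mathbf X$ is a sum of separately encoded independent submessages with variances $\rho_j$ per symbol. Then $\sum_j\rho_j\le\rho$. Even without interference, submessage $j$ has rate at most $N_r\log(1+\beta\rho_j)$. The total is therefore at most $N_r\beta\rho$ for all $K$ and $M$.

### B. Open-Loop Energy Multiplexing Scheme

**Algorithm 1: BS Selection at Total Power $S$**

- **Step 1: Grouping.** Form $M^2$ disjoint groups of $\lfloor K/M^2\rfloor$ BSs.
- **Step 2: Encoding.** Encode each message with its own binary code. Let $u_m\in\{\pm1\}$ be the current code symbol of MS $m$.
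- **Step 3: Selection.** In each group, activate the BS $k$ that maximizes $\sum_mu_ma_{mk}$, taking the smallest index in a tie. It sends the constant $\sqrt S/M$ from one antenna.
- **Step 4: Detection.** Each MS decodes from its sequence of received energies.

To state the throughput, define

$$\kappa(S)=\frac{1+\beta S}{1+\alpha S},\qquad \Lambda(r)=\frac{(r-1)^2}{4r},\qquad \ell(S)=\Lambda(\kappa(S))=\frac{S^2\sinh^2\xi}{1+2S\cosh\xi+S^2},$$

and

$$c(\rho)=\begin{cases}\rho\,\sinh^2(\xi/2),&\rho\le1,\\[2pt] \ell(\rho),&\rho\ge1.\end{cases}\tag{4}$$

The ratio $\ell(S)/S$ is largest at $S=1$, where it equals $\sinh^2(\xi/2)$. Also, $\ell''(S)$ has the sign of $1-3S^2-2S^3\cosh\xi$, which is negative for $S\ge1$. Hence $c$ is increasing and concave, and $c\ge\ell$.

**Lemma 1 (Achievable Throughput).** Fix any $T$, and let $K\to\infty$ with $M/\log K\to\infty$ and $M\le\log^2K$. Draw the path gains i.i.d. from a fixed law on $[\alpha,\beta]$ with mean $\bar a$ and variance $\sigma_a^2>0$. With probability tending to one, Algorithm 1 at a fixed power $S$ gives every MS a rate of at least

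$$(1-o(1))\,\frac{N_rS^2\sigma_a^2}{(1+S\bar a)^2}\cdot\frac{\log K}{M}.\tag{5}$$

For a suitable law on $\{\alpha,\beta\}$, this yields the rate $(1-o(1))N_rc(\rho)(\log K)/M$ for every MS under constraint (2).

*Proof.* See Appendix A.

With fewer MSs, each variance can be controlled exactly. Let $g(r)$ be the capacity of the channel with input $v\in[1,r]$ and output law $\mathcal{CN}(0,v\mathbf I_{N_r})$. Let $R_0$ be the value at $S=\rho$ of the least concave majorant of $g(\kappa(S))$ on $[0,\infty)$. This majorant is nondecreasing, and $R_0>0$ because $\kappa(\rho)>1$.

**Lemma 2 (Interference-Free Multiplexing).** For any $T$ and $K\ge2^M$, some admissible matrix supports the rate $R_0$ for all $M$ MSs.

*Proof.* Let the columns of the matrix include all of $\{\alpha,\beta\}^M$. Given $z_1,\dots,z_M\in[\alpha,\beta]$, let $\pi_m$ be the law on $\{\alpha,\beta\}$ with mean $z_m$. The BS with column $(a_1,\dots,a_M)$ sends a constant of power $S\prod_m\pi_m(a_m)$. MS $m$ then receives $\mathcal{CN}(0,(1+Sz_m)\mathbf I_{N_r})$, whatever the other inputs are. Coding over $z_m$, interleaved across fading blocks, achieves $g(\kappa(S))$. Time sharing between power levels gives $R_0$. ∎

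### C. Sum Capacity and User Capacity

**Definition 2 (Capacities of the Common MS Set).** The *sum capacity* $C(K,M)$ is the supremum of $\sum_mR_m$ over admissible matrices and achievable rate tuples. For $R>0$, the *user capacity* $M^\star(K,R)$ is the largest $M$ for which some admissible matrix supports the rate $R$ for all $M$ MSs. It is zero if there is no such $M$.

The user capacity corresponds to the minimum throughput criterion of [1] with equal weights. Upper bounds on either quantity hold for every admissible matrix.

## IV. Capacity Scaling Laws

**Theorem 1 (Sum Capacity).** Let $K,M\ge3$.

1. For every $T$, if $K\to\infty$ and $M/\log K\to\infty$, then $C(K,M)\ge(1-o(1))N_rc(\rho)\log K$.
2. For $T=1$,
$$C(K,M)\le N_rc(\rho)\log K+O\big(\log\log K+\sqrt{M\log M}\big).\tag{6}$$
3. For every $T$,
$$R_0\min\{M,\lfloor\log_2K\rfloor\}\le C(K,M)\le O\big(\log K+\sqrt{M\log M}\big).\tag{7}$$

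In particular, if $T=1$, $K\to\infty$, $M/\log K\to\infty$ and $M\log M=o(\log^2K)$, then

$$C(K,M)=\big(N_rc(\rho)+o(1)\big)\log K.\tag{8}$$

If the MSs have no CSI either, parts 1 to 3 hold without the terms $\sqrt{M\log M}$. Then (8) needs no upper limit on $M$.

*Proof.* See Appendix B.

**Remark 3.** Algorithm 1 makes no use of receiver CSI. In the range of (8), perfect CSI at the MSs therefore adds nothing to first order. The gain is compatible with [4], because it grows with $K$ at a fixed SNR while $c(\rho)$ stays below $\sinh^2\xi$.

The next result needs no assumption on the number of MSs.

**Theorem 2 (User Capacity and Rate Threshold).**

1. For every $T$ and every $0<R\le R_0$, we have $M^\star(K,R)\ge\lfloor\log_2K\rfloor$ and $M^\star(K,R)=O(\log K)$. The implied constant also depends on $R$.
2. For $T=1$ and every $R>R_0$, we have $\sup_KM^\star(K,R)<\infty$.
3. For $T=1$ and every $R>0$, we have $\limsup_{K\to\infty}RM^\star(K,R)/\log K\le N_rc(\rho)$. This is tight at small rates:
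$$\lim_{R\downarrow0}\ \liminf_{K\to\infty}\frac{R\,M^\star(K,R)}{\log K}=N_rc(\rho).$$

*Proof.* See Appendix C.

## V. Numerical Examples

In (8), $c(\rho)$ is the asymptotic number of bits per symbol and per receive antenna gained by doubling $K$. The table evaluates (4).

| $\xi^c$ | $\rho=0$ dB | $\rho=10$ dB | $\rho=20$ dB | $\rho\to\infty$ |
|---|---|---|---|---|
| 3 dB | 0.124 | 0.443 | 0.544 | 0.558 |
| 5 dB | 0.370 | 1.491 | 1.957 | 2.025 |
| 8 dB | 1.117 | 5.709 | 8.883 | 9.459 |

The default threshold in the simulations of [1] is 5 dB. At this threshold and $\rho=10$ dB, (3) limits a shared codeword to 5.03 bits per receive antenna for every $K$. The sum capacity instead has an asymptotic slope of 1.49 bits per receive antenna for each doubling of $K$. These are leading-order figures. Algorithm 1 needs $K\gg M^2$, and we claim no gain for small clusters.

## VI. Conclusion

Arbitrarily small differences in path gain can make the open-loop sum capacity of the common MS set unbounded at a fixed total power. For symbol-by-symbol fading we found the exact coefficient of $\log K$ in the range of (8), and the largest rate at which unboundedly many MSs can be served.

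Three questions remain open. We have not determined the sum capacity with receiver CSI when $M\log M$ is of order $\log^2K$ or larger. We have not found the exact coefficient or threshold for $T\ge2$. Finally, at a fixed rate $R\le R_0$ we know $M^\star(K,R)$ only up to a constant factor.

## Appendix A: Proof of Lemma 1

Put $x_{mk}=(a_{mk}-\bar a)/\sigma_a$, so that $|x_{mk}|\le b$ for a constant $b$. Let $\mathbf x_k$ be the $k$-th column. The group size $K'=\lfloor K/M^2\rfloor$ satisfies $\log K'\sim\log K$. For $\mathbf u\in\{\pm1\}^M$, let $k_i(\mathbf u)$ be the BS selected in group $i$, and define

$$y_m(\mathbf u)=\frac1{M^2}\sum_{i=1}^{M^2}x_{m,k_i(\mathbf u)},\qquad \boldsymbol\mu(\mathbf u)=\mathbb E_a\,\mathbf x_{k_1(\mathbf u)}.$$

Here $\mathbb E_a$ averages over the path gains. Given the gains and $\mathbf u$, MS $m$ receives $\mathcal{CN}(0,v_m\mathbf I_{N_r})$ with $v_m=1+S\bar a+S\sigma_ay_m(\mathbf u)$.

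*Size of the selected score.* We use Kolmogorov's lower exponential inequality [14, Lemma 8.1]. For each $\eta>0$ there are $C_\eta,\epsilon_\eta>0$ with the following property. A sum of independent centered variables bounded by $b$, with total variance $M$, exceeds $z$ with probability at least $e^{-(1+\eta)z^2/(2M)}$ whenever $C_\eta\sqrt M\le z\le\epsilon_\eta M/b$.

The value $z=\sqrt{2M\log K'}/(1+\eta)$ lies in this range for large $K$. Each of the $K'$ independent scores $\langle\mathbf u,\mathbf x_k\rangle$ in a group thus exceeds $z$ with probability at least $(K')^{-1/(1+\eta)}$. Their maximum exceeds $z$ with probability tending to one, and its negative part has mean at most $\sqrt M$. Since $\eta$ is arbitrary,

$$\langle\mathbf u,\boldsymbol\mu(\mathbf u)\rangle\ge(1-o(1))\sqrt{2M\log K}\quad\text{uniformly in }\mathbf u.$$

By Hoeffding's lemma and the sub-Gaussian maximal inequality,

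$$\|\boldsymbol\mu\|^2=\mathbb E_a\langle\boldsymbol\mu,\mathbf x_{k_1}\rangle\le\mathbb E_a\max_k\langle\boldsymbol\mu,\mathbf x_k\rangle\le b\|\boldsymbol\mu\|\sqrt{2\log K}.$$

Now let $\mathbf u$ be uniform. Symmetry among the MSs gives, for every $m$,

$$\mathbb E_u[u_m\mu_m]\ge(1-o(1))\sqrt{\frac{2\log K}{M}},\qquad \mathbb E_u\mu_m^2\le\frac{2b^2\log K}{M}.$$

*Concentration.* The groups are independent, so $\mathbb E_a\sum_m\mathbb E_u(y_m-\mu_m)^2\le b^2/M$. By Markov's inequality, with probability at least $1-b^2/\sqrt{\log K}$ the gains satisfy

$$\sum_m\mathbb E_u(y_m-\mu_m)^2\le\frac{\sqrt{\log K}}{M}.$$

Fix such gains. Uniformly in $m$, we then have $\mathbb E_u[u_my_m]\ge(1-o(1))\sqrt{2(\log K)/M}$ and $\mathbb E_uy_m^2=o(1)$.

*Rate.* The received energy $\mathcal E_m$ of one symbol satisfies

$$\mathbb E[u_m\mathcal E_m]=N_rS\sigma_a\mathbb E_u[u_my_m],\qquad \operatorname{Var}\mathcal E_m=N_r\mathbb Ev_m^2+N_r^2\operatorname{Var}v_m=N_r(1+S\bar a)^2+o(1).$$

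The Pinsker and Cauchy–Schwarz inequalities give

$$I(u_m;\mathcal E_m)\ge\tfrac12\,\mathbb E\big(\mathbb E[u_m\mid\mathcal E_m]\big)^2\ge\frac{(\mathbb E[u_m\mathcal E_m])^2}{2\operatorname{Var}\mathcal E_m},$$

which is at least (5).

Draw all codebooks independently with i.i.d. uniform symbols. Use a separate code for each of the $T$ positions in a block. Averaged over the other codebooks, the channel from $u_m$ to $\mathcal E_m$ is memoryless. Random coding and a union bound over the MSs therefore achieve these rates simultaneously.

For the last claim, take $S=\max\{\rho,1\}$ and transmit during a fraction $\min\{\rho,1\}$ of the blocks. Let $a_{mk}=\beta$ with probability $1/(1+\kappa(S))$, and $a_{mk}=\alpha$ otherwise. Then $S^2\sigma_a^2/(1+S\bar a)^2=\Lambda(\kappa(S))=\ell(S)$, which gives (4). ∎

## Appendix B: Proof of Theorem 1

Part 1 follows by applying Lemma 1 to $\min\{M,\lfloor\log^2K\rfloor\}$ of the MSs. The lower bound in (7) follows from Lemma 2. Neither uses receiver CSI.

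For the upper bounds, fix an admissible matrix and a sequence of codes with vanishing error probability. In this appendix, $o(1)$ refers to $n\to\infty$.

### A. Removing the Receiver CSI

For $\theta\ge0$ let $\mathbf V=\sqrt\theta\,\mathbf X+\mathbf Z_0$, where $\mathbf Z_0$ is fresh i.i.d. $\mathcal{CN}(0,1)$ noise. Put

$$\tilde{\mathbf X}=\mathbf X-\mathbb E[\mathbf X\mid\mathbf V],\qquad \tilde{\mathbf Y}_m(t)=\mathbf H_m(t)\mathbf A_m^{1/2}\tilde{\mathbf X}(t)+\mathbf Z_m(t).$$

Note that $\mathbb E\|\tilde{\mathbf X}\|^2\le nT\rho$.

**Lemma 3 (Common Side Information).** For each code one can choose $\theta$ so that $I(\mathbf X;\mathbf V)\le nT\rho\sqrt{M\log M}$ and

$$\sum_mR_m\le\frac1{nT}\sum_mI(W_m;\mathbf V,\tilde{\mathbf Y}_m)+O\big(\sqrt{M\log M}\big)+o(1).\tag{9}$$

*Proof.* The output $\mathbf Y_m$ is a function of $(\mathbf V,\tilde{\mathbf Y}_m,\mathbf H_m)$, and $\mathbf H_m$ is independent of $(W_m,\mathbf V)$. Hence

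$$I(W_m;\mathbf Y_m,\mathbf H_m)\le I(W_m;\mathbf V,\tilde{\mathbf Y}_m)+\Delta_m,\qquad \Delta_m=I(\mathbf H_m;\tilde{\mathbf Y}_m\mid W_m,\mathbf V).$$

By Fano's inequality it suffices to bound $\sum_m\Delta_m$.

We use the Gaussian logarithmic Sobolev inequality [15]. If $\gamma$ is the law of an i.i.d. $\mathcal{CN}(0,1)$ array and $\nu$ has a smooth positive density $f$ with respect to $\gamma$, then $D(\nu\|\gamma)\le\frac14\int\|\nabla\log f\|^2d\nu$. The gradient is taken in real coordinates.

Apply this to the law of $\mathbf H_m$ given $(\tilde{\mathbf Y}_m,W_m,\mathbf V)$, and write $\mathbf U(t)=\mathbf A_m^{1/2}\tilde{\mathbf X}(t)$. By Bayes' rule, $f$ is proportional to a finite mixture over codewords of

$$\exp\Big(-\sum_t\|\tilde{\mathbf Y}_m(t)-\mathbf H_m(t)\mathbf U(t)\|^2\Big).$$

The gradient of $\log f$ in $\mathbf H_m(t)$ is twice the posterior mean of $\mathbf Z_m(t)\mathbf U(t)^H$. Therefore

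$$\Delta_m\le\sum_t\mathbb E\Big\|\mathbb E\big[\mathbf Z_m(t)\mathbf U(t)^H\,\big|\,\tilde{\mathbf Y}_m,\mathbf H_m,W_m,\mathbf V\big]\Big\|^2.\tag{10}$$

Split $\mathbf Z_m=\sqrt{1/M}\,\mathbf Z'+\sqrt{1-1/M}\,\mathbf Z''$ into independent standard noises, and set

$$\Omega_m=\Big(W_m,\ \mathbf H_m,\ \big\{\mathbf H_m(t)\mathbf A_m^{1/2}\mathbf X(t)+\sqrt{1/M}\,\mathbf Z'(t)\big\}_t\Big).$$

The triple $(\Omega_m,\mathbf V,\mathbf Z'')$ determines the conditioning variables in (10). Conditioning on this triple instead can only increase the right side. Since $\mathbf Z''$ is independent of $(\mathbf X,\Omega_m,\mathbf V)$,

$$\mathbb E[\mathbf Z''(t)\mathbf U(t)^H\mid\Omega_m,\mathbf V,\mathbf Z'']=\mathbf Z''(t)\,\mathbb E[\mathbf U(t)\mid\Omega_m,\mathbf V]^H.$$

Bounding the $\mathbf Z'$ term by Jensen's inequality, we obtain

$$\Delta_m\le2N_r\beta\Big(\frac{nT\rho}{M}+d_m(\theta)\Big),\qquad d_m(\theta)=\mathbb E\big\|\mathbb E[\tilde{\mathbf X}\mid\Omega_m,\mathbf V]\big\|^2.\tag{11}$$

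By orthogonality, $d_m(\theta)=\operatorname{mmse}(\mathbf X\mid\mathbf V)-\operatorname{mmse}(\mathbf X\mid\mathbf V,\Omega_m)$, where mmse denotes the minimum mean square error. The I-MMSE identity [16] states that $\frac{d}{d\theta}I(\mathbf X;\mathbf V)=\operatorname{mmse}(\mathbf X\mid\mathbf V)$ for inputs of finite power. Apply it with and without conditioning on $\Omega_m$. With $\theta_0=\sqrt{M\log M}$, and with $\mathbf V_0$ the observation at $\theta=\theta_0$,

$$\int_0^{\theta_0}d_m(\theta)\,d\theta=I(\mathbf X;\mathbf V_0)-I(\mathbf X;\mathbf V_0\mid\Omega_m)=I(\Omega_m;\mathbf V_0)\le I(\Omega_m;\mathbf X).$$

The last term is at most $nT\big(R_m+N_r\log(1+M\beta\rho)\big)$, which is $O(n\log M)$ by (3). So some $\theta\le\theta_0$ satisfies

$$\sum_md_m(\theta)=O\big(nM\log M/\theta_0\big)=O\big(n\sqrt{M\log M}\big).$$

Together with (11), this proves (9). Finally, $I(\mathbf X;\mathbf V)\le\theta\,nT\rho$ by the same identity. ∎

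### B. Comparison with a Sampling Receiver

**Lemma 4 (Geometric Sampling).** Fix intervals $[b_j^-,b_j^+]$ with $0<b_j^-<b_j^+$, for $j=1,\dots,J$. Let $(W,p_1,\dots,p_J)$ be random with finitely many values, where $p_j$ is a finitely supported law on the $j$-th interval. Given these variables, generate the following independently over $j$:

- an exponential variable $\mathcal E_j$ whose mean is the mean of $p_j$;
- a list $\mathcal B_j$ of i.i.d. samples from $p_j$, whose length is independently geometric on $\{0,1,\dots\}$ with mean $\Lambda(b_j^+/b_j^-)$.

Then $I(W;\mathcal E_1,\dots,\mathcal E_J)\le I(W;\mathcal B_1,\dots,\mathcal B_J)$.

*Proof.* For a dense class of functions of the exponentials, we construct functions of the lists with the same mean and no larger second moment.

*One coordinate.* Drop $j$, fix $p$, and let $v$ be its mean. Put $L=\Lambda(b^+/b^-)$ and $\mu=2b^+b^-/(b^++b^-)$. For $b\in[b^-,b^+]$,

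$$\Big(1-\frac\mu b\Big)^2\le\Big(\frac{b^+-b^-}{b^++b^-}\Big)^2=\frac L{1+L}.$$

This rearranges to $(b-\mu)^2\le L\mu(2b-\mu)$. Averaging over $p$ gives

$$w:=(v-\mu)^2+\frac{\mathbb E_p(b-\mu)^2}{L}\le v^2.\tag{12}$$

Let $\mathcal F$ be the real span of the linearly independent functions $f_s(y)=e^{-sy}$, $s\ge0$. For a list $(b_1,\dots,b_N)$, define

$$\Phi f_s=\frac1{1+s\mu}\prod_{i=1}^N\phi_s(b_i),\qquad \phi_s(b)=1-\frac{s(b-\mu)}{L(1+s\mu)}.$$

Extend $\Phi$ linearly to $\mathcal F$. This map does not depend on $p$.

Put $z=\mathbb E_p[\phi_s\phi_{s'}]$. Expanding the product gives

$$(1+s\mu)(1+s'\mu)\big(1-L(z-1)\big)=(1+sv)(1+s'v)-ss'w.$$

The right side is positive by (12). For $s=s'$ this shows that $0\le z<1+1/L$, so $\Phi f_s$ is square integrable. The geometric length satisfies $\mathbb Ez^N=1/(1-L(z-1))$ for $|z|<1+1/L$. Hence

$$\mathbb E[\Phi f_s\,\Phi f_{s'}]=\frac1{(1+sv)(1+s'v)-ss'w},\qquad \mathbb E[f_s(\mathcal E)f_{s'}(\mathcal E)]=\frac1{(1+sv)(1+s'v)-ss'v^2}.$$

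Taking $s'=0$ shows that $\Phi$ preserves means. For $f=\sum_ie_if_{s_i}$, expand both expressions as geometric series. This gives

$$\mathbb Ef(\mathcal E)^2-\mathbb E(\Phi f)^2=\sum_{d\ge0}(v^{2d}-w^d)\Big(\sum_i\frac{e_is_i^d}{(1+s_iv)^{d+1}}\Big)^2\ge0.$$

*Several coordinates.* A tensor product of Hilbert space contractions is a contraction. Thus, for each value of $(p_1,\dots,p_J)$, the map $\Phi=\bigotimes_j\Phi_j$ on $\mathcal F^{\otimes J}$ preserves means and does not increase second moments. Both properties survive averaging over $(p_1,\dots,p_J)$.

Let $P,Q$ be two laws of $(p_1,\dots,p_J)$ with $dP/dQ$ bounded. Denote the induced output laws by subscripts. For $f\in\mathcal F^{\otimes J}$, the variational formula for $\chi^2$ gives

$$\chi^2(P_{\mathcal B}\|Q_{\mathcal B})\ge2(\mathbb E_P\Phi f-\mathbb E_Q\Phi f)-\mathbb E_Q(\Phi f)^2\ge2(\mathbb E_Pf-\mathbb E_Qf)-\mathbb E_Qf^2.$$

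By the Stone–Weierstrass theorem on $[0,\infty]^J$, the class $\mathcal F^{\otimes J}$ is dense in $L^2(Q_{\mathcal E})$. The supremum of the right side is therefore $\chi^2(P_{\mathcal E}\|Q_{\mathcal E})$.

As in [11], this comparison passes to relative entropy. Differentiation in $\lambda$ verifies the identity

$$D(P\|Q)=\int_0^1\frac{\chi^2\big(P\,\|\,\lambda P+(1-\lambda)Q\big)}{1-\lambda}\,d\lambda.$$

Applying it to both outputs gives $D(P_{\mathcal E}\|Q_{\mathcal E})\le D(P_{\mathcal B}\|Q_{\mathcal B})$. Now take $P$ to be the law given $W$, take $Q$ to be the unconditional law, and average over $W$. ∎

### C. The Upper Bound for $T=1$

Given $(\mathbf X,\mathbf V)$, the entries of $\tilde{\mathbf Y}_m$ are independent circular Gaussians. At time $t$ they have variance

$$v_m(t)=1+\sum_ka_{mk}\|\tilde{\mathbf X}_k(t)\|^2.$$

Their phases carry no information, and their squared moduli are exponential.

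Fix $\delta\in(0,1]$. Put $S_t=\|\tilde{\mathbf X}(t)\|^2$, $q_t=\lfloor S_t/\delta\rfloor$ and $q=(q_1,\dots,q_n)$. A nonnegative integer variable of mean $x$ has entropy at most $1+\log(1+x)$. Therefore

$$H(q)\le n\big(1+\log(1+\rho/\delta)\big).\tag{13}$$

Define a *sample at time $t$* to be a random pair $(k,s)$. The index $k$ has probability $\|\tilde{\mathbf X}_k(t)\|^2/S_t$, with $k=1$ if $S_t=0$. Independently, $s\in\{\delta q_t,\delta(q_t+1)\}$ has mean $S_t$. For every $m$, the number $1+sa_{mk}$ then has mean $v_m(t)$ and lies in

$$\big[\,1+\alpha\delta q_t,\ 1+\beta\delta(q_t+1)\,\big].$$

The ratio $r_t$ of these endpoints depends only on $q_t$, and $r_t\le(1+\beta\delta)\kappa(S_t)$. Since $\kappa$ is bounded and $0\le\Lambda'\le1/4$ on $[1,\infty)$,

$$L_t:=\Lambda(r_t)\le\ell(S_t)+O(\delta)\le c(S_t)+O(\delta).$$

For each $t$, draw $N_r$ independent lists of samples, with geometric lengths of mean $L_t$. Call the whole collection $\Gamma$. **The same $\Gamma$ serves every MS**, because the values $1+sa_{mk}$ can be computed from it for each $m$. Lemma 4, applied conditionally on $(\mathbf V,q)$, gives

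$$I(W_m;\mathbf V,\tilde{\mathbf Y}_m)\le I(W_m;\mathbf V,q,\tilde{\mathbf Y}_m)\le I(W_m;\mathbf V,q,\Gamma).$$

The messages are independent, so

$$\sum_mI(W_m;\mathbf V,\tilde{\mathbf Y}_m)\le I(W_1,\dots,W_M;\mathbf V,q,\Gamma)\le I(\mathbf X;\mathbf V)+H(q)+H(\Gamma\mid q).\tag{14}$$

Given $q$, a sample takes at most $2K$ values. The means $L_t$ are uniformly bounded, and $c$ is increasing and concave. Hence

$$H(\Gamma\mid q)\le N_r\sum_t\mathbb E\big[L_t\log(2K)+1+\log(1+L_t)\big]\le nN_r\big(c(\rho)+O(\delta)\big)\log K+O(n).$$

Take $\delta=1/\log K$. Lemma 3, (13) and (14) now give (6).

### D. The Upper Bound for General $T$

We reduce each block to a bounded number of scalar variance channels. Fix a block, and put $\mathbf Q_k=\tilde{\mathbf X}_k(t)^H\tilde{\mathbf X}_k(t)$ and $\mathbf P=\sum_k\mathbf Q_k$. Given $(\mathbf X,\mathbf V)$, the rows of $\tilde{\mathbf Y}_m(t)$ are independent circular Gaussians with covariance

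$$\boldsymbol\Sigma_m=\mathbf I+\sum_ka_{mk}\mathbf Q_k.$$

Let $q_t$ be the Hermitian matrix obtained by rounding the real coordinates of $\mathbf P$ to multiples of $1/(2T)$. The entries of $\mathbf P$ are bounded by its trace, so the power constraint gives $H(q)=O(n)$. Since $\|\mathbf P-q_t\|\le1/2$, the matrix $\mathbf B=\mathbf I+q_t$ satisfies $\mathbf B/2\preceq\mathbf I+\mathbf P\preceq2\mathbf B$.

Let $p$ be the law on BSs with $p_k$ proportional to $\operatorname{tr}(\mathbf B^{-1}\mathbf Q_k)$, or the uniform law if $\mathbf P=0$. For $p_k>0$ and $a\in[\alpha,\beta]$, set

$$\mathbf G_k(a)=\mathbf B^{-1/2}\Big(\mathbf I+\alpha\mathbf P+\frac{a-\alpha}{p_k}\mathbf Q_k\Big)\mathbf B^{-1/2}.$$

Then $\sum_kp_k\mathbf G_k(a_{mk})=\mathbf B^{-1/2}\boldsymbol\Sigma_m\mathbf B^{-1/2}$. Because $\operatorname{tr}(\mathbf B^{-1}\mathbf P)\le2T$, every $\mathbf G_k(a)$ lies in the fixed compact set

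$$\mathcal G=\{\mathbf G:\ (\alpha/2)\mathbf I\preceq\mathbf G\preceq(2+2T\beta)\mathbf I\}.$$

The positive definite cone is open and convex. So $\mathcal G$ lies in the interior of a polytope with positive definite vertices $\mathbf F_1,\dots,\mathbf F_J$. For small $\epsilon>0$, the translate $\mathcal G-\epsilon\sum_j\mathbf F_j$ still lies in this polytope. Every member of $\mathcal G$ is thus a combination of the $\mathbf F_j$ with weights in $[\epsilon,1+\epsilon]$. Here $J$ and $\epsilon$ depend only on $T$ and $\xi$.

Let $(w_{kj})_j$ and $(w'_{kj})_j$ be such weights, chosen with least norm, for $\mathbf G_k(\alpha)$ and $\mathbf G_k(\beta)$. Write $a_{mk}=\lambda_{mk}\alpha+(1-\lambda_{mk})\beta$. Since $\mathbf G_k$ is affine in $a$,

$$\boldsymbol\Sigma_m=\sum_jv_{mj}\,\mathbf B^{1/2}\mathbf F_j\mathbf B^{1/2},\qquad v_{mj}=\sum_kp_k\big(\lambda_{mk}w_{kj}+(1-\lambda_{mk})w'_{kj}\big).$$

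Given $q_t$, a row of $\tilde{\mathbf Y}_m(t)$ can therefore be generated as a fixed linear function of $JT$ independent circular Gaussians. For each $j$, exactly $T$ of them are assigned the variance $v_{mj}$.

For index $j$, define a sample to be a triple $(k,s,s')$. Here $k\sim p$, and $s,s'\in\{\epsilon,1+\epsilon\}$ have conditional means $w_{kj},w'_{kj}$. The sample takes at most $4K$ values, and its law does not depend on $m$. The number $\lambda_{mk}s+(1-\lambda_{mk})s'$ lies in $[\epsilon,1+\epsilon]$ and has mean $v_{mj}$.

Data processing and Lemma 4 now give (14), with $N_rJT$ lists per block, each of mean length $\Lambda(1+1/\epsilon)$. Thus $H(\Gamma\mid q)=O(n\log K)$, and Lemma 3 gives (7).

Finally, suppose that the MSs have no CSI. Take $\mathbf V$ constant, $\tilde{\mathbf X}=\mathbf X$ and $\tilde{\mathbf Y}_m=\mathbf Y_m$. Fano's inequality gives (9) without its $O(\cdot)$ term, and Subsections C and D apply unchanged. ∎

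## Appendix C: Proof of Theorem 2

*Part 1.* The lower bound is Lemma 2. If $M\ge3$ MSs each have rate $R$, then (7) gives $MR=O(\log K+\sqrt{M\log M})$. Hence $M=O(\log K)$ for every fixed $R>0$.

*Part 2.* Use the notation of Appendix B-C. Given $(\mathbf V,q)$, the channel from $v_m(t)$ to $\tilde{\mathbf Y}_m(t)$ is memoryless. Its input lies in a known interval with endpoint ratio $r_t$. Therefore

$$I(W_m;\tilde{\mathbf Y}_m\mid\mathbf V,q)\le\sum_t\mathbb E\,g\big((1+\beta\delta)\kappa(S_t)\big).$$

The function $g$ is continuous. To see this, write its input as $v=r^z$ with $z\in[0,1]$. By dominated convergence, the mutual information is jointly continuous in $r$ and the law of $z$, and these laws form a weakly compact set.

Since $\kappa$ is bounded, uniform continuity and the definition of $R_0$ bound the last sum by $n(R_0+\omega(\delta))$. Here $\omega(\delta)\to0$ as $\delta\to0$, independently of $K$ and $M$. Independence of the messages gives $\sum_mI(W_m;\mathbf V,q)\le I(\mathbf X;\mathbf V)+H(q)$. By Lemma 3 and (13),

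$$MR\le M\big(R_0+\omega(\delta)\big)+O\big(\sqrt{M\log M}\big)+1+\log(1+\rho/\delta).$$

Choose $\delta$ with $\omega(\delta)<R-R_0$. This bounds $M$ independently of $K$.

*Part 3.* We showed above that $M^\star(K,R)=O(\log K)$ for every $R>0$. Substituting this in (6) proves the upper bound.

Suppose that the stated limit fails. Then there are $\eta\in(0,1/2)$, $R_i\to0$ and $K_i$ with $\log K_i\ge N_rc(\rho)/R_i$ such that

$$R_iM^\star(K_i,R_i)<(1-2\eta)N_rc(\rho)\log K_i.$$

Put $M_i=\lfloor(1-\eta)N_rc(\rho)(\log K_i)/R_i\rfloor$. Then $M_i/\log K_i\to\infty$ and $M_i\le\log^2K_i$. Lemma 1 serves $M_i$ MSs at a rate of at least $(1-o(1))R_i/(1-\eta)$, which exceeds $R_i$ for large $i$. But $M_i>M^\star(K_i,R_i)$ for large $i$, a contradiction. ∎
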